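# Robust tests and model selection for random fields at any temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Le Cam and Birgé builds estimators from tests between Hellinger balls. We construct such tests for a random field observed once. The squared distance is the sum, over the sites, of the squared Hellinger distances between conditional laws given all other sites. A hypothesis may combine an arbitrary interaction on a graph of degree at most $\kappa$ with a long-range pair interaction between bounded features, whose matrix has operator norm and squared row norms at most $\kappa$. No high-temperature, mixing, positivity or stationarity condition is required. For a countable family of such hypotheses, we obtain an oracle inequality with universal constants which holds whatever the true law of the field. Its complexity term is proportional to $\kappa$, and this factor is optimal. As an application, we bound the risk in terms of metric entropy for all Ising models with bounded operator norm, including low-temperature spin glasses.

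## 1. Introduction

Le Cam [16] showed in 1973 that estimators can be derived from tests between Hellinger balls. Birgé [5] developed this idea into a general method of model selection whose only probabilistic input is a family of such tests. In [6] he provided them for independent variables, for conditional densities, and for Markov chains with two-sided bounds on their iterated kernels. Sart [20] dispensed with these bounds by evaluating the Hellinger distance along the observed path. All these arguments reveal the observations in succession and multiply conditional Laplace transforms.

A model for a random field $X=(X_1,\dots,X_n)$ comes with no such order. It describes the law of each $X_i$ given all the other variables, and statistics centred by these laws are not martingales. Besag's coding method [3] restores independence when the true field is Markov on a known sparse graph. It does not do so when all sites interact, or when the model is only approximate. Moreover, the usual concentration inequalities fail at low temperature.

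The existing theory relies mostly on the pseudo-likelihood [4] and assumes an exact model. Comets [11] and Csiszár and Talata [12] proved consistency results for lattice fields regardless of phase transitions. Chatterjee [8] estimated the temperature of an Ising model with a known coupling matrix of bounded operator norm; see [10] and [18] for later work on one or two parameters.

The closest general result is due to Dagan, Daskalakis, Dikkala and Kandiros [13]. They estimate the couplings of an Ising model from one observation, at a rate given by metric entropy, provided that the rows of the matrix are bounded in $\ell_1$. This excludes the Sherrington–Kirkpatrick model, whose rows have $\ell_1$-norm of order $\sqrt n$. Models of bounded operator norm are treated in [14] under an additional modified log-Sobolev inequality. The low-temperature Sherrington–Kirkpatrick model is learned in [7] from polynomially many independent copies.

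Let $H^2(t,u)$ be the sum over the sites of the squared Hellinger distances between the conditional laws prescribed by $t$ and $u$ at the observed configuration. Section 2 defines the class $\mathcal C(\kappa)$ described in the abstract. We build robust tests, with exponential error bounds, between any two of its members. Given a countable set $S\subset\mathcal C(\kappa)$ and weights with $\sum_{t\in S}e^{-\Delta(t)}\le1$, we then obtain an estimator such that

$$
\mathbb E\,H^2(s,\widehat s)\le C\inf_{t\in S}\big\{\mathbb E\,H^2(s,t)+\kappa\Delta(t)\big\}. \tag{1.1}
$$

Here $C$ is universal, $s$ denotes the true conditional laws, and the law of $X$ is arbitrary. To our knowledge, (1.1) is new even for exactly specified Ising models of bounded operator norm.

The proof exploits a feature of Theorem 2 of [6]: it bounds the mean of a test statistic under *every* distribution. We add a second inequality, also valid under every distribution, which bounds the response of the statistic to the resampling of one site. Applying both inequalities to exponential tilts of the true law replaces independence.

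Several ingredients come from earlier work. Integration by parts through exchangeable pairs follows Chatterjee [8, 9]. The passage from inequalities in mean to deviation bounds is in the spirit of transportation-information inequalities [15]. Our treatment of a maximum is related to the stability arguments of [19] and [21]. The selection rule has the form used by Sart [20], following Baraud [1].

## 2. The framework

### 2.1. Specifications

Let $E_1,\dots,E_n$ be standard Borel spaces with $\sigma$-finite measures $\mu_i$, and let $\Xi=\prod_iE_i$. For $x\in\Xi$, we write $x^{i,y}$ for the configuration in which $x_i$ is replaced by $y$. The integral of $g$ with respect to a measure or density $Q$ is written $Qg$. The Hellinger distance is given by $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

A *specification* $t$ is a family of probabilities $t_i(x)$ on $E_i$, measurable in $x$ and not depending on $x_i$. Every law $R$ on $\Xi$ has a specification $r$, formed by the conditional laws of each coordinate given the others. We observe $X$ with unknown law $P$ and specification $s$. We set

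$$
H^2(t,u)(x)=\sum_{i=1}^nh^2\big(t_i(x),u_i(x)\big)
$$

and omit the argument when it is $X$. For product laws, $H$ is the distance of Section 4 of [6].

### 2.2. The hypotheses

Throughout, $\|\cdot\|$ applied to a matrix is the Euclidean operator norm.

**Definition 1.** For $\kappa\ge1$, the class $\mathcal C(\kappa)$ consists of the specifications with $\mu_i$-densities

$$
t_i(y|x)\ \propto\ f_i(y|x)\exp\Big\langle\varphi_i(y),\sum_jJ_{ij}\varphi_j(x_j)\Big\rangle,
$$

where all functions are measurable and finite, and:

1. $f_i(\cdot|x)$ is a probability density which depends on $x$ only through the neighbours of $i$ in an undirected graph of maximal degree at most $\kappa$;
2. the $\varphi_i$ take values in the unit ball of a Euclidean space of any finite dimension;
3. $J=(J_{ij})$ is a symmetric block matrix with $J_{ii}=0$, $\|J\|\le\kappa$ and $\sum_j\|J_{ij}\|^2\le\kappa$ for all $i$.

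The graph, the features $\varphi_i$ and the matrix may all vary with $t$. We do not require $t$ to be the specification of a joint law.

With $J=0$ we obtain all dominated Markov random fields of degree at most $\kappa$, including those with hard constraints or unbounded spins. Ising, Potts and Heisenberg models whose coupling matrix has operator norm at most $M\ge1$ belong to $\mathcal C(M^2)$, whatever their external fields.

## 3. The basic inequalities

### 3.1. Preliminaries

For probabilities $Q,Q'$ and $|g|\le1$, the triangle and Cauchy–Schwarz inequalities in $\mathbb L_2$ give

$$
Q'g^2\le2Qg^2+4h^2(Q,Q'),\qquad|Q'g-Qg|\le2\sqrt2\,h(Q,Q'). \tag{3.1}
$$

To two densities $p,q$ we associate the function

$$
\psi=\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p},\qquad 0/0=0,
$$

which is used in [2]. The first bound below is a limiting form of Theorem 2 of [6]; see also [17].

**Lemma 1.** *For every probability $Q$, $\ Q\psi\le2h^2(Q,p)-h^2(p,q)/2$. Moreover $p\psi^2\le2h^2(p,q)$.*

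*Proof.* Let $f^2$ be the density of the absolutely continuous part of $Q$ and let $c=(\sqrt p+\sqrt q)/2$. Then

$$
\psi f^2=\psi(f-c)^2+f(\sqrt q-\sqrt p)-(q-p)/4.
$$

Bounding $\psi$ by one in the first term and on the singular part gives $Q\psi\le1+\int c^2-2\int f\sqrt p$. Since $\int c^2=1-h^2(p,q)/2$, the first bound follows. The second is immediate. □

### 3.2. The mean and the energy of the test statistic

Fix $t,u\in\mathcal C(\kappa)$. Let $\psi_i(\cdot|x)$ be the function associated with $p=t_i(\cdot|x)$ and $q=u_i(\cdot|x)$. Our test statistic is

$$
T_{t,u}(x)=\sum_i\psi_i(x_i|x)=-T_{u,t}(x).
$$

For a law $R$ with specification $r$ and a bounded function $G$ on $\Xi$, define

$$
I(R)=\mathbb E_RH^2(r,t),\qquad K(R)=\mathbb E_RH^2(t,u),
$$

$$
\mathcal D_R(G)=\sum_j\mathbb E_R\int\big[G(X^{j,y})-G(X)\big]^2\,t_j(y|X)\,d\mu_j(y).
$$

In the *energy* $\mathcal D_R$, the configuration is drawn from $R$ but the sites are resampled according to $t$.

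**Theorem 1.** *There is a universal constant $C_0$ such that, for all $t,u\in\mathcal C(\kappa)$ and every law $R$ on $\Xi$,*

$$
\mathbb E_RT_{t,u}\le2I(R)-K(R)/2 \tag{3.2}
$$

*and*

$$
\mathcal D_R(T_{t,u})+\mathcal D_R\big(H^2(t,u)\big)\le C_0\kappa^2\,[I(R)+K(R)]. \tag{3.3}
$$

To get (3.2), apply Lemma 1 at each site, conditionally on the others. The rest of this section proves (3.3).

### 3.3. Separating strong and weak interactions

Fix $L\ge1$. In this section the constants in $\lesssim$ and $O(\cdot)$ depend only on $L$. Theorem 1 uses $L=1$, and another value will serve in Section 6.

Let $(\varphi,J)$ and $(\varphi',J')$ correspond to $t$ and $u$. We use the common features $\Phi_i=(\varphi_i,\varphi_i')/\sqrt8$, which satisfy $|\Phi_i|\le1/2$. Accordingly we replace $J_{ij}$ by $8\,\mathrm{diag}(J_{ij},0)$ and $J'_{ij}$ by $8\,\mathrm{diag}(0,J'_{ij})$.

Write $i\sim j$ if $i=j$, if $\{i,j\}$ is an edge of either graph, or if $\|J_{ij}\|+\|J'_{ij}\|>L$. Each site is related to $O(\kappa)$ sites.

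For $i\sim j$, we absorb the blocks $J_{ij},J'_{ij}$ into the local factors of $t$ and $u$ and set them to zero. By Cauchy–Schwarz, the norms of the removed blocks have row sums $O(\kappa)$. The removed symmetric matrices therefore have operator norm $O(\kappa)$.

For the remaining matrices put $A=J'-J$ and $\varepsilon_{ij}=\|J_{ij}\|+\|J'_{ij}\|$. Then $\varepsilon_{ij}\le L$, with $\varepsilon_{ij}=0$ for $i\sim j$, and

$$
\|J\|+\|J'\|\lesssim\kappa,\qquad\max_i\sum_j\varepsilon_{ij}^2\lesssim\kappa,\qquad\big\|(\varepsilon_{ij}^2)_{i,j}\big\|\lesssim\kappa. \tag{3.4}
$$

The last bound follows from the second by symmetry.

Suppose that $i\not\sim j$ and that a change of $x_j$ increases $\Phi_j(x_j)$ by $\delta$. Then $t_i(\cdot|x)$ is multiplied by $\exp\langle\Phi_i,J_{ij}\delta\rangle$ and renormalized. The same holds for $u_i$ with $J'$. The next lemma describes the effect of such tilts.

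For a pair of densities $p,q$, let $w(y)=|\psi(y)|$ if $p(y)q(y)>0$, and $w(y)=1$ otherwise. Note that $pw^2=p\psi^2$.

**Lemma 2.** *Let $h=h(p,q)$, and let $\beta,\beta'$ be functions bounded in absolute value by $\varepsilon\le L$. Let $\tilde p\propto pe^\beta$ and $\tilde q\propto qe^{\beta'}$, with associated function $\tilde\psi$. Put $\alpha=\beta'-\beta-p(\beta'-\beta)$ and $\sigma^2=p\alpha^2$. Then, for every $y$,*

$$
\tilde\psi(y)-\psi(y)=\tfrac14\alpha(y)+\Lambda_y(\beta,\beta')+O\big(\varepsilon^2h+\varepsilon\sigma+\varepsilon|\alpha(y)|\big),
$$

$$
h^2(\tilde p,\tilde q)-h^2=\Lambda(\beta,\beta')+O\big(\varepsilon^2h+\varepsilon\sigma\big).
$$

*Here $\Lambda_y$ and $\Lambda$ are linear forms determined by $p,q,y$. With respect to the supremum norm, their norms are $O(h+w(y))$ and $O(h)$ respectively.*

*Proof.* By (3.1), $(q-p)(e^{\beta'})=(q-p)\beta'+O(\varepsilon^2h)$, and this is $O(\varepsilon h)$. Both $q(e^{\beta'})$ and $p(e^{\beta'})$ lie in $[e^{-\varepsilon},e^\varepsilon]$. Hence

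$$
\log\frac{q(e^{\beta'})}{p(e^{\beta'})}=(q-p)\beta'+O(\varepsilon^2h). \tag{3.5}
$$

Next, $\tilde p\alpha=O(\varepsilon\sigma)$, $\tilde p\alpha^2=O(\sigma^2)$ and $\sigma\le2\varepsilon$. Hence

$$
\log\tilde p(e^{z\alpha})=O(\varepsilon\sigma),\qquad z\in\{1/2,1\}. \tag{3.6}
$$

If $p(y)q(y)=0$, then $\tilde\psi(y)=\psi(y)$ and $w(y)=1$, so we may take $\Lambda_y=-\alpha(y)/4$. Otherwise $\psi(y)=\tanh(\ell/4)$ with $\ell=\log(q(y)/p(y))$. By (3.5) and (3.6), the tilts increase $\ell$ by

$$
\eta=\alpha(y)-(q-p)\beta'+O(\varepsilon^2h+\varepsilon\sigma)=O(\varepsilon).
$$

Thus $\tilde\psi(y)-\psi(y)=\frac14(1-\psi^2(y))\eta+O(\varepsilon|\eta|)$. This is the first expansion, with

$$
\Lambda_y=-\tfrac14\psi^2(y)\alpha(y)-\tfrac14(1-\psi^2(y))(q-p)\beta'.
$$

For the second, put $\bar\beta=(\beta+\beta')/2$ and write

$$
1-h^2(\tilde p,\tilde q)=\frac{\int\sqrt{pq}\,e^{\bar\beta}}{p(e^{\bar\beta})}\cdot\frac{\tilde p(e^{\alpha/2})}{\sqrt{\tilde p(e^\alpha)}}\cdot\sqrt{\frac{p(e^{\beta'})}{q(e^{\beta'})}}.
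$$

Since $\int|\sqrt{pq}-p|\le\sqrt2h$, the first factor equals

$$
1-h^2+\int(\sqrt{pq}-p)(\bar\beta-p\bar\beta)+O(\varepsilon^2h).
$$

The second factor is $1+O(\varepsilon\sigma)$ by (3.6). The third is $1-\frac12(q-p)\beta'+O(\varepsilon^2h)$ by (3.5). Multiplying the three factors concludes the proof. □

### 3.4. Two integrations by parts

The term $\alpha(y)/4$ in Lemma 2 is not controlled pointwise by Hellinger distances. We now control its contribution in mean.

Let $X\sim R$. Given $X$, draw independently $Y_j\sim t_j(X)$ and $X_i'\sim r_i(X)$ for all $i$ and $j$. Put

$$
h_i=h(t_i(X),u_i(X)),\qquad e_i=h(r_i(X),t_i(X)),
$$

so that $\mathcal E:=I(R)+K(R)=\mathbb E\sum_i(h_i^2+e_i^2)$. Let $w_i$ be the function $w$ of the pair $t_i(\cdot|X),u_i(\cdot|X)$. Lemma 1 and (3.1) give

$$
\mathbb E\sum_i\big[w_i^2(X_i)+w_i^2(Y_i)\big]\lesssim\mathcal E. \tag{3.7}
$$

Define $\delta_j=\Phi_j(Y_j)-\Phi_j(X_j)$ and

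$$
\alpha_{ij}(y)=\big\langle\Phi_i(y)-t_i(X)\Phi_i,\ A_{ij}\delta_j\big\rangle,\qquad\zeta_{ij}=\alpha_{ij}(X_i),\qquad\sigma_{ij}^2=t_i(X)\alpha_{ij}^2,
$$

$$
Z_j=\sum_i\zeta_{ij},\qquad U=\mathbb E\sum_{i,j}(\sigma_{ij}^2+\zeta_{ij}^2).
$$

For a family $F=(F_j)$ of random variables we write $\|F\|_2^2=\mathbb E\sum_jF_j^2$.

**Lemma 3.** *We have $U\lesssim\kappa\mathcal E$ and $\|Z\|_2^2\lesssim\kappa^2\mathcal E$.*

*Proof.* Put

$$
\gamma_i=\Phi_i(X_i')-\Phi_i(X_i),\qquad D_{ij}=\langle\gamma_i,A_{ij}\delta_j\rangle,\qquad V=\mathbb E\sum_{i,j}D_{ij}^2.
$$

All these quantities are finite, and $|D_{ij}|\le\varepsilon_{ij}$. The function $(\alpha_{ij}-\zeta_{ij})^2$ is bounded by $\varepsilon_{ij}^2$. Its integral is $\sigma_{ij}^2+\zeta_{ij}^2$ under $t_i(X)$ and $\mathbb E[D_{ij}^2|X,Y]$ under $r_i(X)$. By (3.1) and (3.4),

$$
U\lesssim V+\kappa\mathcal E. \tag{3.8}
$$

*Step 1: the integration by parts formula.* Let $X^{(i)}=X^{i,X_i'}$. For a function of $(X,Y_j)$, the superscript $(i)$ denotes its value at $(X^{(i)},Y_j)$. For $i\not\sim j$ let

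$$
\nu_{ij}=t_j(Y_j|X^{(i)})/t_j(Y_j|X),
$$

so that $|\log\nu_{ij}|\le\varepsilon_{ij}$. For $i\sim j$ we have $D_{ij}=0$, and we set $\nu_{ij}=1$.

The pair $(X,X^{(i)})$ is exchangeable. Therefore, for $i\not\sim j$ and bounded $g$,

$$
\mathbb E\,g(X,X^{(i)},Y_j)=\mathbb E\big[\nu_{ij}\,g(X^{(i)},X,Y_j)\big]. \tag{3.9}
$$

This exchange preserves $\delta_j$ and changes the sign of $D_{ij}$. If $F_j$ is a bounded function of $(X,Y_j)$, it follows that

$$
-2\,\mathbb E[D_{ij}F_j]=\mathbb E\big[\nu_{ij}D_{ij}(F_j^{(i)}-F_j)\big]+\mathbb E\big[(\nu_{ij}-1)D_{ij}F_j\big].
$$

By Cauchy–Schwarz and (3.4), the last terms sum over $i,j$ to $O(\sqrt{\kappa V}\,\|F\|_2)$.

On the other hand,

$$
\mathbb E[D_{ij}|X,Y]=-\zeta_{ij}+\langle m_i,A_{ij}\delta_j\rangle,\qquad m_i=r_i(X)\Phi_i-t_i(X)\Phi_i,
$$

where $|m_i|\lesssim e_i$ by (3.1). Since $\|A\|\lesssim\kappa$ and $|\delta_j|\le1$,

$$
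\Big|\mathbb E\sum_{i,j}\langle m_i,A_{ij}\delta_j\rangle F_j\Big|\lesssim\kappa\sqrt{\mathcal E}\,\|F\|_2.
$$

Writing $\mathcal B(F)=\sum_{i\not\sim j}\mathbb E[\nu_{ij}D_{ij}(F_j^{(i)}-F_j)]$, we have proved that

$$
\Big|2\,\mathbb E\sum_jZ_jF_j-\mathcal B(F)\Big|\lesssim\big(\sqrt{\kappa V}+\kappa\sqrt{\mathcal E}\big)\|F\|_2. \tag{3.10}
$$

*Step 2: bounding $Z$ in terms of $V$.* Take $F=Z$ and expand $Z_j^{(i)}-Z_j=\sum_k(\zeta_{kj}^{(i)}-\zeta_{kj})$, for $i\not\sim j$.

Consider first $k\sim i$. By (3.9), $\mathbb E[\nu_{ij}(\zeta_{kj}^{(i)})^2]=\mathbb E\zeta_{kj}^2$. These terms therefore contribute to $|\mathcal B(Z)|$ at most a constant times

$$
\sum_{i,j}\sum_{k\sim i}\mathbb E\big[D_{ij}^2+\zeta_{kj}^2\big]\lesssim\kappa(V+U).
$$

If $k\not\sim i$, then $t_k(X^{(i)})$ is the tilt of $t_k(X)$ by $\langle\Phi_k,J_{ki}\gamma_i\rangle$. Expanding its relative density to first order gives

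$$
\zeta_{kj}^{(i)}-\zeta_{kj}=-t_k(X^{(i)})\alpha_{kj}=-\langle c_{kj},J_{ki}\gamma_i\rangle+O(\varepsilon_{ki}^2\sigma_{kj}).
$$

Here $c_{kj}=t_k(X)(\alpha_{kj}\Phi_k)$ does not depend on $i$, and $|c_{kj}|\le\sigma_{kj}$. For fixed $j$, multiply by $\nu_{ij}D_{ij}$ and sum over $i$ and $k$. The main term is a bilinear form with matrix $J$, and the remainder is bounded by one with matrix $(\varepsilon_{ki}^2)$. By (3.4), both are

$$
O\Big(\kappa\big(\textstyle\sum_iD_{ij}^2\big)^{1/2}\big(\sum_k\sigma_{kj}^2\big)^{1/2}\Big).
$$

Altogether $|\mathcal B(Z)|\lesssim\kappa(V+U)$. With (3.8) and (3.10), this yields

$$
\|Z\|_2^2\lesssim\kappa V+\kappa^2\mathcal E. \tag{3.11}
$$

*Step 3: bounding $V$ in terms of $Z$.* Call $j$ regular if $t_j(\cdot|X)$ and $u_j(\cdot|X)$ are both positive at $X_j$ and at $Y_j$. Changing $X_i$ for $i\not\sim j$ does not affect regularity. If $j$ is regular, let

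$$
N_j=\log\frac{u_j(Y_j|X)}{t_j(Y_j|X)}-\log\frac{u_j(X_j|X)}{t_j(X_j|X)},
$$

and let $F_j$ be the projection of $N_j$ on $[-L-1,L+1]$. Otherwise let $F_j=0$. Let $\Omega_j$ be the event that $j$ is regular and $|N_j|\le1$.

Since $1\wedge|\ell|\lesssim|\tanh(\ell/4)|$, we have $F_j^2+\mathbf 1_{\Omega_j^c}\lesssim w_j^2(X_j)+w_j^2(Y_j)$. Hence, by (3.7),

$$
\|F\|_2^2+\sum_j\mathbb P(\Omega_j^c)\lesssim\mathcal E.
$$

For regular $j$ and $i\not\sim j$, the symmetry of $A$ gives

$$
N_j^{(i)}-N_j=\langle\delta_j,A_{ji}\gamma_i\rangle=D_{ij}.
$$

The projection is nondecreasing and $|D_{ij}|\le L$. Therefore $D_{ij}(F_j^{(i)}-F_j)\ge D_{ij}^2\mathbf 1_{\Omega_j}$ in all cases. Since $\sum_iD_{ij}^2\lesssim\kappa$, we obtain $V\lesssim\kappa\mathcal E+\mathcal B(F)$. Now (3.10) and (3.11) give

$$
V\lesssim\kappa\mathcal E+\big(\|Z\|_2+\sqrt{\kappa V}+\kappa\sqrt{\mathcal E}\big)\sqrt{\mathcal E}\lesssim\kappa\mathcal E+\sqrt{\kappa V\mathcal E}.
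$$

Thus $V\lesssim\kappa\mathcal E$, and the lemma follows from (3.8) and (3.11). □

### 3.5. End of the proof of Theorem 1

Let $g_i(x)$ be either $\psi_i(x_i|x)$ or $h^2(t_i(x),u_i(x))$, and put $\nabla_jg_i=g_i(X^{j,Y_j})-g_i(X)$. We must bound $\mathbb E\sum_j(\sum_i\nabla_jg_i)^2$.

In both cases $|g_i|\le1$ and $\sum_i\mathbb Eg_i^2(X)\lesssim\mathcal E$. By (3.1),

$$
\mathbb Eg_i^2(X^{j,Y_j})\le2\,\mathbb Eg_i^2(X)+4\,\mathbb Ee_j^2.
$$

Consequently,

$$
\mathbb E\sum_j\Big(\sum_{i\sim j}\nabla_jg_i\Big)^2\lesssim\kappa\sum_j\sum_{i\sim j}\mathbb E\big[g_i^2(X)+e_j^2\big]\lesssim\kappa^2\mathcal E.
$$

For $i\not\sim j$, apply Lemma 2 with $\beta=\langle\Phi_i,J_{ij}\delta_j\rangle$ and $\beta'=\langle\Phi_i,J'_{ij}\delta_j\rangle$. It gives

$$
\nabla_jg_i=c\,\zeta_{ij}+\langle v_i,J_{ij}\delta_j\rangle+\langle v_i',J_{ij}'\delta_j\rangle+O\big(\varepsilon_{ij}^2h_i+\varepsilon_{ij}(\sigma_{ij}+|\zeta_{ij}|)\big),
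$$

where $c$ is $1/4$ or $0$. The vectors $v_i,v_i'$ do not depend on $j$, and $|v_i|+|v_i'|\lesssim h_i+w_i(X_i)$. Summed over $i$, the two middle terms equal $\langle(Jv+J'v')_j,\delta_j\rangle$. By (3.4) and (3.7),

$$
\mathbb E\sum_j\Big(\sum_{i\not\sim j}\nabla_jg_i\Big)^2\lesssim\|Z\|_2^2+\kappa^2\mathcal E+\kappa U.
$$

Lemma 3 completes the proof. □

## 4. Tests for random fields

### 4.1. From inequalities in mean to deviation bounds

The quantities $I$ and $\mathcal D_R$ still refer to a fixed $t\in\mathcal C(\kappa)$.

**Proposition 1.** *Let $P$ be any law, with specification $s$, and let $a,\lambda>0$. All functions below are bounded and measurable.*

*(i) Suppose that $B\ge H^2(s,t)$ $P$-a.s. and that, for every law $R$,*

$$
\mathbb E_RG+4a\lambda^2\mathcal D_R(G)\le a\,[I(R)-34\,\mathbb E_RB].
$$

*Then $\mathbb E_Pe^{\lambda G}\le1$.*

*(ii) Let $(G_u)$ be a countable family such that $\mathbb E_RG_u+4a\lambda^2\mathcal D_R(G_u)\le aI(R)$ for all $u$ and $R$. If $\sum_ue^{-\Delta(u)}\le1$, then*

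$$
\mathbb E_P\sup_u\big[G_u-\Delta(u)/\lambda\big]\le34a\,\mathbb E_PH^2(s,t).
$$

*Proof.* We begin with (ii). By monotone convergence, we may assume that the family is finite. Put

$$
v_u=e^{(\lambda G_u-\Delta(u))/2},\qquad p_u=v_u^2/|v|^2,\qquad\pi_u=\mathbb E_Pp_u,\qquad R_u=\pi_u^{-1}p_u\cdot P.
$$

Let primes denote values at a second configuration, and let $m_u=1\wedge[\lambda^2(G_u-G_u')^2/4]$. We have $(v_u-v_u')^2\le(v_u\vee v_u')^2m_u$ and

$$
\Big|\frac v{|v|}-\frac{v'}{|v'|}\Big|\le\frac{2|v-v'|}{|v|\vee|v'|}.
$$

Hence

$$
\sum_u\big(\sqrt{p_u}-\sqrt{p_u'}\big)^2\le4\sum_u(p_u+p_u')m_u. \tag{4.1}
$$

Fix $j$ and the coordinates other than $j$. The conditional law $r_j^u$ of $R_u$ is proportional to $p_u\cdot s_j$. Since $1-z\le1-z^2$ on $[0,1]$,

$$
s_j(p_u)\,h^2(r_j^u,s_j)\le s_j(p_u)-(s_j\sqrt{p_u})^2.
$$

The right-hand side is half the mean of $(\sqrt{p_u}-\sqrt{p_u'})^2$ over two independent draws of the $j$-th coordinate from $s_j$. By (4.1) and symmetry, its sum over $u$ is at most the mean of $4\sum_up_um_u$.

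By (3.1), the mean of $m_u$ over the second draw is at most twice its mean under $t_j$, plus $4h^2(s_j,t_j)$. Integrating and summing over $j$, we get

$$
\sum_u\pi_u\mathbb E_{R_u}H^2(r^u,s)\le\sum_u\pi_u\big[2\lambda^2\mathcal D_{R_u}(G_u)+16\,\mathbb E_{R_u}H^2(s,t)\big].
$$

The triangle inequality then gives

$$
\sum_u\pi_uI(R_u)\le\sum_u\pi_u\big[4\lambda^2\mathcal D_{R_u}(G_u)+34\,\mathbb E_{R_u}H^2(s,t)\big]. \tag{4.2}
$$

Apply the hypothesis to each $G_u$ with $R=R_u$. The energies cancel, leaving

$$
\mathbb E_P\sum_up_uG_u\le34a\,\mathbb E_PH^2(s,t).
$$

Finally, $\sum_up_u[\log p_u+\Delta(u)]\ge0$ by Jensen's inequality, so that

$$
\max_u[\lambda G_u-\Delta(u)]\le\log|v|^2=\sum_up_u[\lambda G_u-\Delta(u)-\log p_u]\le\lambda\sum_up_uG_u.
$$

This proves (ii).

For (i), let $0\le z\le\lambda$, $p=e^{zG}/\mathbb E_Pe^{zG}$ and $R=p\cdot P$. This single function $p$ also satisfies (4.1). The derivation of (4.2) therefore gives

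$$
I(R)\le4\lambda^2\mathcal D_R(G)+34\,\mathbb E_RB,
$$

and the hypothesis yields $\mathbb E_RG\le0$. Since $\mathbb E_RG$ is the derivative of $\log\mathbb E_Pe^{zG}$ at $z$, the conclusion follows. □

### 4.2. The general case

From now on we set

$$
C_1=3(1+86^2)C_0,\qquad c_0=(40C_1)^{-1/2},\qquad\lambda=c_0/\kappa.
$$

**Theorem 2.** *Let $t,u\in\mathcal C(\kappa)$ and let $P$ be a law with specification $s$. Assume one of the following:*

*(a) $B$ is a constant and $H^2(s,t)\le B$ almost surely;*

*(b) $s\in\mathcal C(\kappa)$ and $B$ is the random variable $H^2(s,t)$.*

*Then*

$$
\mathbb E_P\exp\Big(\lambda\big[T_{t,u}+\tfrac14H^2(t,u)-86B\big]\Big)\le1.
$$

*Proof.* Let $G$ be the expression in square brackets. Apply (3.3) to the pair $(t,u)$ and, in case (b), also to $(t,s)$. For every $R$ this gives

$$
\mathcal D_R(G)\le C_1\kappa^2[I(R)+K(R)+\mathbb E_RB].
$$

Since $10\lambda^2C_1\kappa^2=1/4$, (3.2) yields

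$$
\mathbb E_RG+10\lambda^2\mathcal D_R(G)\le\tfrac52I(R)-85\,\mathbb E_RB. \tag{4.3}
$$

Proposition 1(i) applies with $a=5/2$. □

Consider the test which accepts $u$ when $T_{t,u}>0$ and $t$ otherwise. For every $z>0$, Markov's inequality gives

$$
P\big[T_{t,u}\ge0\ \text{ and }\ H^2(t,u)\ge z\vee688B\big]\le\exp[-c_0z/(8\kappa)].
$$

The other error is bounded by exchanging $t$ and $u$. Up to constants, this extends Corollary 2 of [6] from independent variables to random fields. The test does not depend on $\kappa$ and requires no partition function of a joint law.

### 4.3. A deterministic distance for finite alphabets

Suppose that the $E_i$ are finite, with counting measures. Identify a positive law with its specification, and define the distance

$$
d^2(t,u)=\sum_i\max_xh^2(t_i(x),u_i(x)).
$$

**Corollary 1.** *Let $t,u\in\mathcal C(\kappa)$ have zero matrices and conditional probabilities at least $\tau>0$. Put $\tau_0=(\tau/2)^{2\kappa}/(4\kappa)$. For every positive law $P$, with specification $s$,*

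$$
\mathbb E_Pe^{\lambda T_{t,u}}\le\exp\Big(\lambda\big[85\,d^2(s,t)-\tau_0d^2(t,u)/4\big]\Big).
$$

*Proof.* Let $\Pi_j$ be the operator which resamples site $j$ according to $t_j$. For $0\le F\le1$, (3.1) gives $\mathbb E_R\Pi_jF\le2\,\mathbb E_RF+4\,\mathbb E_Re_j^2$.

The function $F=h^2(t_i(\cdot),u_i(\cdot))$ depends only on the $k\le2\kappa$ neighbours $j_1,\dots,j_k$ of $i$ in the two graphs. Therefore

$$
\tau^k\max F\le\mathbb E_R\Pi_{j_1}\cdots\Pi_{j_k}F\le2^k\Big(\mathbb E_RF+2\sum_l\mathbb E_Re_{j_l}^2\Big).
$$

Summing over $i$ gives $\tau_0d^2(t,u)\le I(R)+K(R)$ for every $R$. By Theorem 1, Proposition 1(i) then applies with $a=5/2$, $B=d^2(s,t)$ and $G=T_{t,u}+\tau_0d^2(t,u)/4-85B$. □

Thresholding $T_{t,u}$ thus verifies Assumption 1 of [6], with exponent $\lambda\tau_0/8$ and balls of radius $(\tau_0/680)^{1/2}d(t,u)$. Theorem 1 of [6] therefore applies to models of such fields with bounded metric dimension for $d$. The graph may be unknown, and the true positive law need not be Markov.

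## 5. Model selection

### 5.1. The oracle inequality

Let $S\subset\mathcal C(\kappa)$ be countable, with weights satisfying $\sum_{t\in S}e^{-\Delta(t)}\le1$. Define

$$
\Upsilon(t)=\sup_{u\in S}\big[T_{t,u}+\tfrac14H^2(t,u)-\Delta(u)/\lambda\big].
$$

Let $\widehat s$ minimize $\Upsilon(t)+2\Delta(t)/\lambda$ over $S$, ties being broken according to a fixed enumeration. Taking $u=t$ shows that this criterion is at least $\Delta(t)/\lambda$. Its sublevel sets are therefore finite and a minimizer exists.

**Theorem 3.** *For every law $P$ on $\Xi$, with specification $s$,*

$$
\mathbb E_P\Big[H^2(s,\widehat s)+\frac{4\kappa}{c_0}\Delta(\widehat s)\Big]\le\inf_{t\in S}\Big\{690\,\mathbb E_PH^2(s,t)+\frac{12\kappa}{c_0}\Delta(t)\Big\}. \tag{5.1}
$$

*If moreover $s\in\mathcal C(\kappa)$, then for every $\xi>0$, with probability at least $1-e^{-\xi}$,*

$$
H^2(s,\widehat s)\le\inf_{t\in S}\Big\{690\,H^2(s,t)+\frac{\kappa}{c_0}\big[20\Delta(t)+8\xi\big]\Big\}. \tag{5.2}
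$$

*Proof.* Fix $t\in S$. The antisymmetry of $T$ gives

$$
\tfrac12H^2(t,\widehat s)\le\Upsilon(t)+\Upsilon(\widehat s)+[\Delta(t)+\Delta(\widehat s)]/\lambda.
$$

By the definition of $\widehat s$, we have $\Upsilon(\widehat s)\le\Upsilon(t)+2[\Delta(t)-\Delta(\widehat s)]/\lambda$. Together with the triangle inequality, this yields

$$
H^2(s,\widehat s)+4\Delta(\widehat s)/\lambda\le2H^2(s,t)+8\Upsilon(t)+12\Delta(t)/\lambda. \tag{5.3}
$$

Inequality (4.3) holds for every nonnegative constant $B$, in particular for $B=0$. Proposition 1(ii) then gives $\mathbb E_P\Upsilon(t)\le85\,\mathbb E_PH^2(s,t)$, which proves (5.1).

If $s\in\mathcal C(\kappa)$, apply Theorem 2(b) and a union bound over $(t,u)\in S^2$. With probability at least $1-e^{-\xi}$,

$$
\Upsilon(t)\le86H^2(s,t)+[\Delta(t)+\xi]/\lambda\qquad\text{for all }t\in S.
$$

Inserting this in (5.3) proves (5.2). □

The bias in (5.1) can be small even when $P$ is far in total variation from every law of the model. For instance, on a finite space, let $P$ be the Gibbs law of $t$ conditioned on a set. Then $\mathbb E_PH^2(s,t)$ is at most $n$ times the $P$-probability that some change at a single site leads out of the set. The theorem thus covers observations taken in a metastable state.

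### 5.2. About the assumptions

**Proposition 2.** *There is a universal $c>0$ with the following property. For all $\kappa\ge1$ and all integers $k\ge1$, there are $2^k$ laws with specifications in $\mathcal C(\kappa)$ over which every estimator has maximal risk $\mathbb EH^2(s,\widehat s)$ at least $c\kappa k$.*

*Proof.* Let $m$ be the largest even integer not exceeding $\kappa+1$, so that $m\ge\kappa/2$. Take $k$ independent blocks of $m$ spins in $\{-1,1\}$. A block with spin sum $\Sigma$ has law proportional to $\exp(-\Sigma^2/2+b\Sigma)$, where each block has its own $b\in\{0,1\}$. These laws belong to $\mathcal C(\kappa)$, whether the interaction is described by the graph or by the matrix.

The central binomial coefficient is the largest one. Hence, for both values of $b$,

$$
P_b(\Sigma=0)\ge\Big(\sum_{l\in\mathbb Z}e^{-2l^2+2bl}\Big)^{-1}\ge1/3.
$$

On this event both laws are uniform, and the local field at site $i$ is $x_i+b$. The two specifications are therefore at squared distance at least $c'm$ on the block, with $c'>0$ universal. By the triangle inequality, the two possible losses on the block sum to at least $c'm/2$. Under the uniform prior on $\{0,1\}^k$, each block thus contributes at least $c'm/12$ to the Bayes risk. □

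The factor $\kappa$ in (5.1) is therefore optimal.

The restriction of the long-range part to pair interactions cannot be replaced by a bound on total influences. Take $m^2$ independent blocks of $m\ge2$ spins. Compare the uniform law with the law under which each block has relative density $1+m^{-1}\prod_ix_i$. Both satisfy Dobrushin's uniqueness condition, and $H^2\ge m/8$ everywhere. Yet the second moment of the likelihood ratio is $(1+m^{-2})^{m^2}\le e$. No test between them has errors tending to zero as $m\to\infty$.

## 6. Ising models

### 6.1. Estimating the conditional laws

Let $E_i=\{-1,1\}$. A symmetric matrix $J$ with zero diagonal and a vector $b$ define the specification

$$
t_i(y|x)=\frac{e^{y\theta_i(x)}}{2\cosh\theta_i(x)},\qquad\theta(x)=Jx+b.
$$

Let $\Theta$ be a set of such pairs with $\|J\|\le M$, where $M\ge1$. Let $\mathcal N(\eta)$ be the smallest cardinality of an $\eta$-net contained in $\Theta$, for the norm $\sqrt n\|J\|+|b|$.

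**Corollary 2.** *If $\mathcal N(\eta)<\infty$, there is an estimator with values in $\Theta$ such that, for every law of $X$,*

$$
\mathbb EH^2(s,\widehat s)\le C\Big[\inf_{t\in\Theta}\mathbb EH^2(s,t)+\eta^2+M^2\log\mathcal N(\eta)\Big],
$$

*with $C$ universal. If $\Theta$ lies in a linear space of dimension $D$ and $|b|\le M\sqrt n$ on $\Theta$, the last two terms may be replaced by $M^2D\log(2+n/D)$.*

*Proof.* The Fisher information of a spin with respect to its field is at most one. Hence $H^2(t,t')\le|\theta-\theta'|^2/8$, which is at most $\eta^2/8$ for parameters within distance $\eta$. Apply Theorem 3 to the net, with $\kappa=M^2$ and constant weights. In the linear case, use $\mathcal N(\eta)\le(1+4M\sqrt n/\eta)^D$ with $\eta=M\sqrt D$. □

### 6.2. Estimating the couplings

The coupling between two spins frozen by large local fields has almost no visible effect. We therefore weight each coupling by the conditional variances $\omega_i(x)=\cosh^{-2}\theta_i(x)$.

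**Theorem 4.** *Let $S$ consist of Ising specifications whose matrices have operator norm at most $M$. Let $\widehat J$ be the matrix of the estimator of Theorem 3, with $\kappa=M^2$. Let $t=(J,b)$ be any Ising specification with $\|J\|\le M$, with conditional variances $\omega_i$. For every law of $X$,*

$$
\mathbb E\sum_{i,j}(\widehat J_{ij}-J_{ij})^2\omega_i(X)\omega_j(X)\le C(M)\Big[\mathbb EH^2(s,t)+\inf_{t'\in S}\big\{\mathbb EH^2(s,t')+\Delta(t')\big\}\Big].
$$

*Proof.* Constants in this proof depend only on $M$. For $u\in S$ with matrix $J'$, put

$$
W_{u,i}=\omega_i\sum_j(J'_{ij}-J_{ij})^2\omega_j\le4M^2,\qquad W_u=\sum_iW_{u,i}.
$$

Use Section 3 with $L=16M$, so that $i\sim j$ only if $i=j$. Then

$$
\sigma_{ij}^2=(J'_{ij}-J_{ij})^2\omega_i(Y_j-X_j)^2,\qquad\mathbb E[(Y_j-X_j)^2|X]\ge\omega_j.
$$

Lemma 3 gives $\mathbb E_RW_u\le C_2[I(R)+K(R)]$ for every $R$.

Next we bound the energy of $W_u$. Changing $x_k$ by $\delta$, with $|\delta|\le2$, multiplies $\omega_i$ by $1-2\delta J_{ik}\tanh\theta_i+O(J_{ik}^2)$. It therefore changes $W_u$ by

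$$
-4\delta\sum_iJ_{ik}W_{u,i}\tanh\theta_i+O\Big(\sum_iJ_{ik}^2W_{u,i}\Big).
$$

The matrices $J$ and $(J_{ik}^2)$ have operator norms at most $M$ and $M^2$. The squares of these changes thus sum over $k$ to $O(\sum_iW_{u,i}^2)=O(W_u)$.

Set $a=C_2+1$ and $G_u=W_u-aH^2(t,u)$. The two bounds above and Theorem 1 give

$$
\mathbb E_RG_u\le C_2I(R)-K(R),\qquad\mathcal D_R(G_u)\le C_3[I(R)+K(R)].
$$

Proposition 1(ii) applies with $\lambda'=(4aC_3)^{-1/2}$ in place of $\lambda$. Evaluating the supremum at $u=\widehat s$, we get

$$
\mathbb EW_{\widehat s}\le a\,\mathbb EH^2(t,\widehat s)+\mathbb E\Delta(\widehat s)/\lambda'+34a\,\mathbb EH^2(s,t).
$$

The triangle inequality and (5.1) conclude the proof. □

**Bounded rows.** Suppose that the model $\Theta$ is exact and that the true parameters satisfy $\max_i(\sum_j|J_{ij}|+|b_i|)\le M$. The weights are then bounded below, and

$$
\mathbb E\|\widehat J-J\|_F^2\le C(M)\big[\eta^2+\log\mathcal N(\eta)\big]
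$$

in Frobenius norm. This is a bound in expectation of the type obtained in [13].

**The Sherrington–Kirkpatrick model.** Let $b=0$ and let the $J_{ij}$, $i<j$, be independent centred Gaussian variables of variance $\beta^2/n$. The inverse temperature $\beta$ is fixed but arbitrary. With probability tending to one, $\|J\|\le M=1\vee3\beta$.

Given $J$, the law of the spins other than $i$ is obtained from a law which does not involve row $i$ by reweighting with $\cosh\theta_i\ge1$. Averaging over that row gives

$$
\mathbb Ee^{\pm z\theta_i}\le e^{(z+1)^2\beta^2/2},\qquad z\ge0.
$$

Now observe $N\le n^k$ independent configurations with the same $J$, where $k$ is fixed. Taking $z=\sqrt{\log n}$ shows that all $nN$ local fields are $O(\sqrt{\log n})$ with probability tending to one. All the weights are then at least $n^{-o(1)}$.

The observations form a single field on $nN$ sites, whose block-diagonal matrix has the same operator norm as $J$. Apply Theorem 4 with the net of Corollary 2 and $D=n(n-1)/2$. By Markov's inequality, with probability tending to one,

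$$
\|\widehat J-J\|_F^2\le n^{2+o(1)}/N.
$$

This is the parametric rate, up to a factor $n^{o(1)}$, at every fixed temperature.

## 7. Conclusion

Robust tests, and the model selection theorem which follows from them, extend to random fields in $\mathcal C(\kappa)$. The price of dependence is the factor $\kappa$ in the complexity term. It is determined by the hypotheses that the statistician chooses, and the risk bound (5.1) requires nothing of the true law.

Some limitations remain. The estimator uses $\kappa$ and a universal constant which we have not evaluated. Like T-estimators, it is generally not computable in practice. The long-range features must be bounded. Finally, outside the setting of Section 4.3 our bounds involve global entropy, which produces the logarithm in Corollary 2. We do not know whether that logarithm is necessary.
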